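# Pricing a minimum spanning tree within a sublogarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a profit-making version of the restricted inverse spanning tree problem, known as the Stackelberg minimum spanning tree game. An owner sets the prices of some edges of an $n$-vertex graph, and a single customer then buys a minimum spanning tree. The best previous polynomial algorithm gives all these edges the same price and earns an $\Omega(1/\log n)$ fraction of the optimal revenue. We give a randomized polynomial algorithm whose expected revenue is within a factor $O(\log n\,\log\log\log n/\log\log n)$ of the optimum on every instance. It rounds a linear program on nested cuts in two different ways, at least one of which succeeds.

*Keywords:* Restricted inverse problem; Stackelberg pricing; Minimum spanning tree; Linear programming; Randomized rounding

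*AMS classification:* 90C27, 90C35, 68W25, 91A65

## 1. Introduction

An inverse optimization problem asks for cost coefficients under which a prescribed solution is optimal. Zhang and Liu [16] treated such problems through the optimality conditions of linear programming; see also [1], and [15] for spanning trees. The last section of [16] studies a restricted problem, in which only some coefficients may change, and motivates it by the owner of a toll network who is interested in profit.

Once the solution is prescribed, the owner's most profitable prices are given by a linear program. But an owner would also like to choose the solution. This leads to the Stackelberg pricing model of Labbé, Marcotte and Savard [12], whose spanning tree version is due to Cardinal et al. [8].

In that version, the edges of a graph on a set $V$ of $n$ vertices are red or blue. The red edges have fixed positive rational costs and connect $V$. The owner chooses a nonnegative price for each of the $b$ blue edges. The customer buys a minimum spanning tree, breaking ties in the owner's favour, and the owner receives the prices of its blue edges. We write OPT for the largest possible revenue.

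Let $k$ be the number of distinct red costs and $W$ the ratio of the largest to the smallest. It is shown in [8] that the problem is APX-hard, and that the best single price approximates OPT within
$$\min\{k,\ 1+\ln b,\ 1+\ln W\}. \tag{1.1}$$
The same paper shows that the integrality gap of the natural LP relaxation asymptotically matches this ratio. Logarithmic ratios are known for shortest paths [13] and for general customers [2, 6]. Better results for spanning trees have been obtained on special instances [4, 9]. The failure of attempts to beat the single price in general is noted in [7], and to our knowledge (1.1) has remained the best guarantee.

Here we improve each term of (1.1) asymptotically. Put $g(x)=x\log\log x/\log x$ for $x\ge16$, and $g(x)=1$ otherwise; $\log$ has base 2. We give a randomized polynomial algorithm whose expected revenue is within a factor $O(g(\log\min\{b,W\}))$ of OPT. Parallel blue edges are redundant, so this factor is
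$$O\!\left(\frac{\log n\,\log\log\log n}{\log\log n}\right)=o(\log n).$$
A variant has ratio $O(g(k))$ and is polynomial for every fixed $k$. The gain is asymptotic, and our constants are far too large for practical use. We prove no matching lower bound, and the results concern spanning trees only.

To beat the single price, one must earn money from many nested cuts at once. Choosing the cuts at one depth is a packing problem, and losing a constant factor at every depth would cancel the whole gain. We avoid this by a dichotomy. If the fractional cuts seldom separate the edges needed further down, independent sampling works. If they often do, the fractional solution must offer very many alternative edges, and the losses can be repaired by reweighting. Linear programs indexed by paths of a tree appear in [3, 10]. Sampling in small portions with reweighting is the nibble method of Rödl [14], in the fractional spirit of Kahn [11].

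Section 2 expresses revenue by cuts. Section 3 constructs the linear program. Sections 4 and 5 give the two roundings, and Section 6 assembles the algorithm.

## 2. Offers and a first bound

We assume that $b\ge1$ and that there are no loops. A price $\infty$ means any price above all red costs. An edge *leaves* a set if exactly one of its ends lies in the set.

Rounding every price up to the next red cost, or to $\infty$, is a nondecreasing transformation of all the costs, so it preserves minimum spanning trees. Hence there is an optimal pricing in which every price paid is a red cost. Let $\theta$ be the largest red cost such that some blue edge joins two components of the red edges cheaper than $\theta$. No price paid exceeds $\theta$.

We use price levels $c_1>\dots>c_L$ of one of two kinds:

* **(G)** $c_j=2^{1-j}\theta$, with $L=1+\lceil\log\min\{b,W\}\rceil$;
* **(D)** the distinct red costs, with $L=k$.

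A *cell of level $j$* is the vertex set of a component of the red edges cheaper than $c_j$. The cells become finer as $j$ grows. A cell is *live* if a blue edge leaves it.

An *offer* is a triple $(j,X,e)$, where $X$ is a union of cells of level $j$ and $e$ is a blue edge leaving $X$. Its *weight* is $c_j$. A family of offers is *compatible* if

* its offers of the same level have disjoint sets, and
* $e'$ does not leave $X$ whenever it contains $(j,X,e)$ and $(j',X',e')$ with $j<j'$.

**Lemma 2.1.** *A compatible family gives a pricing whose revenue is at least half the weight of the family.*

**Proof.** Give the edge of each offer of level $j$ the price $c_j$, and give the other blue edges the price $\infty$. By compatibility, no edge receives two different prices. Run Kruskal's algorithm, preferring blue edges in ties. The number of blue edges bought at price $c_j$ is their rank after all cheaper edges are contracted.

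No cheaper edge leaves the set of an offer of level $j$. So each of these disjoint sets contains a contracted vertex incident with a nonloop blue edge of price $c_j$. The rank is at least half the number of such vertices. $\square$

We next define a measure $\mu$ on $V$. Start with $\mu=0$ and scan the levels $j=L,\dots,1$. Whenever a live cell $z$ of level $j$ has $\mu(z)<c_j$, mark it and add the deficit to one of its vertices. Put $A=\mu(V)$. Then
$$\mu(z)\ge c_j\quad\text{for every live cell $z$ of level $j$}. \tag{2.1}$$

**Lemma 2.2.** *A compatible family of expected weight at least $A/4$ can be found in polynomial time.*

**Proof.** Take the marked cells that lie in no marked cell of a smaller level. They are disjoint and carry all of $\mu$, and each satisfies (2.1) with equality. Give each one a leaving blue edge. This produces offers of total weight $A$.

Select each offer independently with probability $1/2$. Keep a selected offer if the outer end of its edge lies in no selected cell. The kept offers are compatible, and each offer is kept with probability at least $1/4$. $\square$

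**Lemma 2.3.** *There are partitions $Q_1,\dots,Q_L$ of $V$, each refining the preceding one, and a family $\mathcal O$ of offers, such that:*

(a) *the sets of the offers of level $j$ are distinct classes of $Q_j$, and consist of live cells;*

(b) *the edge of an offer of level $j\ge2$ has both ends in one class of $Q_{j-1}$;*

(c) *each level of $\mathcal O$ has weight at most $A$, and $\mathrm{OPT}\le 2\,\mathrm{weight}(\mathcal O)+A\le3LA$.*

**Proof.** Fix an optimal pricing as above. Let $Q_j$ consist of the components of all edges, red or blue, that are cheaper than $c_j$. Assign each blue edge bought to the smallest $j$ for which its price is at least $c_j$. Its price is then at most $2c_j$. Edges can remain unassigned only in case (G) with $c_L\le\theta/b$, and then they earn at most $\theta\le A$ in total.

The edges assigned to $j$ form a forest on the classes of $Q_j$. Root this forest and pair each edge with its child class. These are the offers, and (b) is immediate. A class with several cells is connected through blue edges, so its cells are live. An offer's class with one cell is live because the offer's edge leaves it. This proves (a), and (c) follows from (2.1). $\square$

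**Example 2.4.** Let $V=\{0,1\}^L$. For each word $p$ of length $j-1$, where $1\le j\le L$, join a vertex with prefix $p0$ to a vertex with prefix $p1$ by a red edge of cost $2^{1-j}$ and a parallel blue edge. Then $A=2$, and every single price earns less than 2. Pricing each blue edge at the cost of its red twin earns $L=\log n$. So Lemma 2.2 alone cannot give a sublogarithmic ratio.

## 3. A linear program for nested offers

Let $\rho$ be the largest integer such that the parameters
$$N=\rho^{40},\qquad T=N^{14}$$
satisfy $T^{\rho+3}\le L$. Then $\rho=\Theta(\log L/\log\log L)$ as $L\to\infty$. In Sections 3–5 we assume that
$$\rho\ge32,\qquad \mathrm{weight}(\mathcal O)\ge 4LA/\rho. \tag{3.1}$$
Our aim is to find a compatible family of expected weight at least $\rho A$. We shall twice use the following consequence of convexity: a nonnegative integer random variable $q$ with mean $\bar q\ge2$ satisfies
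$$\mathbb E\binom q2\ge \bar q^{\,2}/4. \tag{3.2}$$

A *window* is given by a level $j_0$ and a step $\tau\in\{1,T,\dots,T^\rho\}$. Its *stage* $t$, for $0\le t\le T$, is the level $j_0+t\tau$, whose price we denote by $c(t)$. Stages beyond level $L$ contain no offers. For vertices $u,v$, let $[uv]_t$ be the union of the one or two cells of stage $t$ that contain them. For an edge $e=uv$, we also write $[e]_t$.

An offer $(t,X,e)$ of stage $t\ge1$ is *admissible* if $X$ consists of live cells and
$$\mu(X)\le\rho\,c(t),\qquad X\subseteq[e]_{t-1},\qquad \mu([e]_0)\le\rho\,c(0). \tag{3.3}$$
By (2.1), $X$ then has at most $\rho$ cells.

A *chain* is a sequence of admissible offers of increasing stages with the following property. For any member $(t,X,e)$ and any later member $(t',X',e')$,
$$\text{both ends of $e'$ lie in $X$},\qquad [e']_{t-1}=[e]_{t-1}. \tag{3.4}$$
In particular $X'\subseteq[e']_{t'-1}\subseteq X$. These conditions depend on an offer's edge only through the two cells of its own stage that it joins. We therefore allow only one fixed edge for each such pair of cells.

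The chains are the *nodes* of a tree. Its root is the empty chain, and the parent of a chain is obtained by deleting its last offer. For a nonempty chain $\gamma$, write $(t_\gamma,X_\gamma,e_\gamma)$ for its last offer, and put $X_\emptyset=V$. We say that $\gamma$ *contains* $u$ if $u\in X_\gamma$. Consider the problem
$$
\begin{aligned}
(\mathrm{LP})\qquad \max\ \ &\sum_{\gamma\ne\emptyset}c(t_\gamma)\,x(\gamma)\\
\text{s.t.}\ \ &\sum_{\gamma\text{ child of }\alpha,\ u\in X_\gamma}x(\gamma)\le x(\alpha)\quad\text{for all nodes $\alpha$ and all } u\in V,\\
&x(\emptyset)=1,\qquad x\ge0 .
\end{aligned}
$$

**Lemma 3.1.** *The number of chains is $b^{O(1)}$ in case (G), and $b^{(\log k)^{O(1)}}$ in case (D).*

**Proof.** All offers of a chain have the same set $[e]_0$, for which there are at most $b$ choices. Suppose this set contains at most $M$ live cells of each stage. An offer is described by at most $\rho+2$ of them, so there are at most $b(M+1)^{(\rho+2)T}$ chains.

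In case (G), (2.1) and (3.3) allow $M=\rho2^{T\tau}$. The count is then $b\,2^{O(\rho T^{\rho+2})}=b\,2^{O(L)}$. In case (D), take $M=2b$ and note that $\rho T=(\log k)^{O(1)}$. $\square$

The same description lets us list all the chains.

**Lemma 3.2.** *For some window, (LP) has value at least $TA/\rho^8$.*

**Proof.** Delete from $\mathcal O$ the offers with $\mu(X)>\rho c_j$, and those with $j\le T^{\rho+1}$. Each deletion removes weight at most $LA/\rho$, so weight at least $2LA/\rho$ remains.

*Choice of the step.* For a remaining offer $(j,X,e)$ and $i\le j$, let $f(i)$ count the cells of level $i$ that meet $X$ or contain an end of $e$. The function $f$ is nondecreasing, with values in $\{1,\dots,\rho+1\}$. Hence two consecutive terms of
$$f(j-1),\ f(j-T),\ \dots,\ f(j-T^{\rho+1})$$
are equal. It follows that for some step $\tau$, the offers with
$$f(j-T\tau)=f(j-\tau) \tag{3.5}$$
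have weight at least $2LA/(\rho(\rho+1))\ge LA/\rho^2$. Call these offers *stable*.

*Choice of the first level.* Partition the levels into at most $2L/T$ arithmetic progressions with difference $\tau$ and at most $T$ terms. Choose a progression uniformly, and choose a vertex $u$ with probability $\mu(u)/A$. Let $q$ count the stable offers in this progression whose sets contain $u$. By (2.1), $q$ has mean at least $T/(2\rho^2)$. By (3.2), $\mathbb E\binom q2\ge T^2/(16\rho^4)$.

Fix a progression that attains this average, and classify the pairs by their smaller level. We obtain a level $j_0$ with the following property. The stable offers at later levels of the progression, whose sets lie inside the set of a stable offer of level $j_0$, satisfy $\sum\mu(X)\ge TA/(16\rho^4)$. Their weight is therefore at least $TA/(16\rho^5)$. We use the window $(j_0,\tau)$.

*Trimming.* Let $Y$ be the set of a stable offer of level $j_0$. It has at most $\rho$ cells. By Lemma 2.3(b), the later offers inside $Y$ have both ends of their edges in $Y$. Classify these offers by $[e]_0$, and retain the heaviest of the at most $\rho^2$ classes. Replace the set $X$ of each retained offer by $X\cap[e]_0$, which $e$ still leaves. Doing this for every $Y$ retains weight at least $TA/(16\rho^7)\ge TA/\rho^8$.

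Consider a retained offer of level $j$ and stage $t$, with original set $X$. Since $j-T\tau\le j_0\le j-\tau$, (3.5) gives $f(j_0)=f(j-\tau)$. So each cell of $[e]_0$ contains exactly one cell of stage $t-1$ that meets $X$ or contains an end of $e$. Hence $X\cap[e]_0\subseteq[e]_{t-1}$, and the trimmed offer is admissible.

Suppose that the trimmed set of a later offer, with edge $e'$, meets this one. Then $[e']_0=[e]_0$. By Lemma 2.3(b), both ends of $e'$ lie in $X\cap[e]_0$. The uniqueness just noted gives $[e']_{t-1}=[e]_{t-1}$, so (3.4) holds.

Each trimmed offer, preceded by all the earlier ones that contain its set, is thus a chain. Put $x=1$ on these chains and on the root, and $x=0$ elsewhere. The children of a node that have $x=1$ have disjoint sets, so $x$ is feasible. $\square$

Fix such a window and an optimal solution $x$. Delete the nodes with $x=0$.

For a vertex $u$, the *walk of $u$* moves from a node $\alpha$ to each child $\gamma$ containing $u$ with probability $x(\gamma)/x(\alpha)$, and stops with the remaining probability. Started at $\alpha$, it visits any descendant $\gamma$ containing $u$ with probability $x(\gamma)/x(\alpha)$. Consequently,
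$$\sum_{\gamma\in\mathcal G}x(\gamma)\le x(\alpha) \tag{3.6}$$
whenever $\mathcal G$ is a set of descendants of $\alpha$ that contain a common vertex, none being an ancestor of another.

Choose $u$ with probability $\mu(u)/A$ and start its walk at the root. Let $\Pi$ be the set of nonempty chains visited. Then $\gamma\in\Pi$ with probability $x(\gamma)\mu(X_\gamma)/A$. Write $\mathrm{val}(\mathcal G)=\sum_{\gamma\in\mathcal G}c(t_\gamma)x(\gamma)$. Since $c(t_\gamma)\le\mu(X_\gamma)\le\rho\,c(t_\gamma)$, we have
$$\mathbb E|\Pi|\ge T/\rho^8,\qquad \mathrm{val}(\mathcal G)\ge\frac A\rho\,\mathbb E|\Pi\cap\mathcal G| \tag{3.7}$$
for every set $\mathcal G$ of nonempty chains.

## 4. Rounding when many pairs are tight

Let $\alpha\neq\emptyset$ be a proper ancestor of $\gamma$. We call the pair $(\alpha,\gamma)$ *tight* if
$$\sum\{x(\beta):\ \beta\text{ is a proper descendant of }\alpha,\ t_\beta<t_\gamma,\ e_\gamma\text{ leaves }X_\beta\}\le x(\alpha). \tag{4.1}$$
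Below, to *output* a node means to output its last offer.

**Lemma 4.1.** *If the expected number of tight pairs in $\Pi$ is at least $\rho^5T$, we can find a compatible family of expected weight at least $\rho A$.*

**Proof.** Let $\mathcal G_s$ be the set of nodes that form a tight pair with an ancestor of stage $s$. For some $s$ we have $\mathbb E|\Pi\cap\mathcal G_s|\ge\rho^5$, and so $\mathrm{val}(\mathcal G_s)\ge\rho^4A$.

Sample each node $\alpha$ of stage $s$ independently with probability $x(\alpha)/(2\rho)$. Keep it if its set meets no other sampled set. By (3.6), the nodes of stage $s$ that meet $X_\alpha$ have total $x$-value at most $\rho$. So $\alpha$ is kept with probability at least $x(\alpha)/(4\rho)$.

For each kept $\alpha$, sample each proper descendant $\gamma$ independently with probability $x(\gamma)/(4\rho\,x(\alpha))$. Output a sampled $\gamma\in\mathcal G_s$ unless another sampled descendant $\beta$ satisfies one of the following:

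* $t_\beta=t_\gamma$ and $X_\beta$ meets $X_\gamma$;
* $t_\beta<t_\gamma$ and $e_\gamma$ leaves $X_\beta$.

By (3.6) and (4.1), these events have probabilities at most $1/4$ and $1/(4\rho)$. Hence each $\gamma\in\mathcal G_s$ is output with probability at least $x(\gamma)/(32\rho^2)$.

The offers output below one kept node are compatible. The sets and edges below different kept nodes lie in disjoint parts of $V$. So the whole family is compatible, and its expected weight is at least $\rho^2A/32\ge\rho A$. $\square$

## 5. Rounding when few pairs are tight

In this section the expected number of tight pairs in $\Pi$ is less than $\rho^5T$. Put
$$h=N^4,\qquad \sigma=N^{13},\qquad \delta=e^{-N^2/5}.$$
Note that $T=N\sigma$.

Divide the stages $1,\dots,T$ into *blocks* of $h$ consecutive stages. Along a path from the root, a block is *busy* if it contains two nodes of the path that do not form a tight pair. A node of the path with stage at most $T-\sigma$ is *bad* if fewer than $N^6$ of the $N^8$ blocks following its own are busy. For a node $\alpha$, these blocks end before stage $t_\alpha+\sigma-1$. Therefore any descendant of stage at least $t_\alpha+\sigma$ determines whether $\alpha$ is bad on the paths through that descendant.

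For a stage $s\ge1$, put $s_i=s+i\sigma$. Let $\mathcal F$ consist of the nodes $\gamma$ such that

* $t_\gamma=s_i$ for some $i\ge0$;
* the chain $\gamma$ includes an offer of stage $s$;
* no proper ancestor of $\gamma$ with stage in $\{s_0,s_1,\dots\}$ is bad on the path to $\gamma$.

We regard $\mathcal F$ as a forest whose roots are its nodes of stage $s$. The $\mathcal F$-parent of any other node is its nearest proper ancestor in $\mathcal F$. By (3.6),
$$\sum\{x(\gamma):\ \gamma\text{ is an $\mathcal F$-child of }\alpha,\ u\in X_\gamma\}\le x(\alpha). \tag{5.1}$$

**Lemma 5.1.** *For some $s$, the nonroot nodes of $\mathcal F$ have value at least $NA/(8\rho^{17})$.*

**Proof.** A block that is not busy and contains $q$ nodes of $\Pi$ contains $\binom q2$ tight pairs. Since $q\le\sqrt h+1+2\binom q2/\sqrt h$, the expected number of nodes in such blocks is at most
$$\frac Th(\sqrt h+1)+\frac{2\rho^5T}{\sqrt h}\le\frac{3\rho^5T}{N^2}.$$
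Among any $N^8$ consecutive blocks, at most $N^6$ busy blocks contain a bad node, as one sees by considering the first of them. So busy blocks contain at most $T/N^2$ bad nodes. Altogether, the expected number of bad nodes in $\Pi$ is at most $4\rho^5T/N^2$.

Choose a residue class of stages modulo $\sigma$ uniformly at random. It has $N$ stages. By (3.7) and (3.2), the expected number of pairs of nodes of $\Pi$ in the class is at least $N^2/(4\rho^{16})$. The class contains a bad node with probability at most $4\rho^5/N=4\rho^{-35}$, and it never contains more than $N^2/2$ pairs. If we count pairs only when the class has no bad node, the expectation is thus still at least $N^2/(8\rho^{16})$.

Hence for some stage $s$, the expected number of counted pairs whose first member has stage $s$ is at least $N/(8\rho^{16})$. Their second members are distinct nonroot nodes of $\mathcal F$. Now apply (3.7). $\square$

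The next lemma says that each vertex spreads its weight over very many partner cells.

**Lemma 5.2.** *Let $\alpha\in\mathcal F$ have an $\mathcal F$-child, and put $t=t_\alpha+\sigma-1$. For all vertices $u,v$,*
$$\sum\{x(\gamma):\ \gamma\text{ is an $\mathcal F$-child of }\alpha,\ u\in X_\gamma,\ [e_\gamma]_t=[uv]_t\}\le\delta\,x(\alpha). \tag{5.2}$$

**Proof.** Consider a proper descendant $\beta$ of $\alpha$ that contains $u$ and $v$. Call it *$u$-risky* if, with probability at least $1/(2h)$, the walk of $u$ from $\beta$ visits a node in the block of $\beta$ that does not contain $v$. Define *$v$-risky* symmetrically.

Let $\gamma$ occur in (5.2). By (3.4), all its ancestors of stage at most $t$ contain $u$ and $v$. Since $\alpha$ is not bad, the path to $\gamma$ has at least $N^6$ busy blocks between stages $t_\alpha$ and $t$.

Take a pair $(\beta,\beta')$ of the path that lies in such a block and is not tight. By (3.4), $[e_{\beta'}]_{t_{\beta'}-1}=[uv]_{t_{\beta'}-1}$. So the descendants of $\beta$ in this block that contain exactly one of $u,v$ have total $x$-value greater than $x(\beta)$. Classify them by their stage and by which of the two vertices they contain. One of these at most $2h$ classes has $x$-value greater than $x(\beta)/(2h)$. Thus $\beta$ is $u$-risky or $v$-risky.

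Put $r=N^6/2-1$. Consider the descendants of $\alpha$ that contain $u$ and $v$ and have $u$-risky ancestors in at least $r$ blocks earlier than their own. Let $\mathcal G_u$ consist of those with no proper ancestor of the same kind, and define $\mathcal G_v$ likewise. We have shown that every $\gamma$ in (5.2) descends from a member of $\mathcal G_u\cup\mathcal G_v$. By (3.6), it suffices to bound the total $x$-value of these two sets.

Run the walk of $u$ from $\alpha$. Each time it reaches its first $u$-risky node in a block, it has conditional probability at least $1/(2h)$ of losing $v$ within that block. After that, no node of the walk contains $v$. So the walk reaches $\mathcal G_u$ with probability at most $(1-1/(2h))^r$. This probability equals $\sum_{\beta\in\mathcal G_u}x(\beta)/x(\alpha)$. The walk of $v$ gives the same bound for $\mathcal G_v$, and $2(1-1/(2h))^r\le\delta$. $\square$

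We shall use the following case of the Efron–Stein inequality [5, Theorem 3.1]. Let $Z$ be a function of independent Bernoulli variables with means $p_i$, and suppose that changing the $i$th variable changes $Z$ by at most $d_i$. Then
$$\operatorname{Var}Z\le\sum_i p_id_i^2. \tag{5.3}$$

**Lemma 5.3.** *From the forest of Lemma 5.1 we can find a compatible family of expected weight at least $\rho A$.*

**Proof.** Put $\varepsilon=\rho^{-21}$ and $\eta=\rho\varepsilon^2=\rho^{-41}$. We process the stages $s_1,s_2,\dots$ in fewer than $N$ rounds. In this proof, parents and children are those of $\mathcal F$.

Let $\mathcal F_i$ be the set of nodes of stage at least $s_i$ whose parent has stage less than $s_i$. Before round $i$ we hold numbers $w_i(\gamma)\ge0$, for $\gamma\in\mathcal F_i$, with three properties:

* **(I)** For every $u$, the nodes containing $u$ have total $w_i$ at most 1.
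* **(II)** For all $u,v$, the nodes $\gamma$ containing $u$ with $[e_\gamma]_{s_i-1}=[uv]_{s_i-1}$ have total $w_i$ at most $2^i\delta$.
* **(III)** If $w_i(\gamma)>0$, then $e_\gamma$ leaves no set output in an earlier round.

Start with $w_1=x$. The roots containing a given vertex have total $x$-value at most 1, so (I) and (II) follow from (5.1) and (5.2). In describing round $i$, we condition on all earlier rounds.

*Sampling.* Sample each node $\beta$ of stage $s_i$ independently with probability $\varepsilon w_i(\beta)$. A cell of stage $s_i$ is *hit* if it lies in a sampled set. Output the sampled nodes whose sets meet no other sampled set. By (I), a cell is hit with probability at most $\varepsilon$, and
$$\Pr(\beta\text{ is output})\ge(1-\rho\varepsilon)\,\varepsilon w_i(\beta). \tag{5.4}$$

*Reweighting.* A node $\gamma\in\mathcal F_{i+1}$ is *old* if it belongs to $\mathcal F_i$. Otherwise it is *new*, and its parent $\beta$ has stage $s_i$. Define
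$$\bar w(\gamma)=\begin{cases}w_i(\gamma),&\gamma\text{ old},\\ w_i(\beta)\,x(\gamma)/x(\beta),&\gamma\text{ new},\end{cases}
\qquad
y(\gamma)=\begin{cases}\bar w(\gamma),&\gamma\text{ old},\\(1-\varepsilon)\,\bar w(\gamma),&\gamma\text{ new}.\end{cases}$$
By (II), (3.4) and (5.1), for all $u,v$,
$$\sum\{\bar w(\gamma):\ u\in X_\gamma,\ [e_\gamma]_{s_i-1}=[uv]_{s_i-1}\}\le2^i\delta. \tag{5.5}$$

Let $E_\gamma$ be the event that no cell of $[e_\gamma]_{s_i}$ is hit. Its probability is an explicit product, and is at least $1-2\varepsilon\ge1/2$. Set
$$w'(\gamma)=y(\gamma)\frac{\mathbf 1[E_\gamma]}{\Pr(E_\gamma)}+\frac{x(\gamma)}{x(\beta)}\,\mathbf 1[\beta\text{ is output}], \tag{5.6}$$
where the second term is present only for new nodes. By (5.4),
$$\mathbb E\,w'(\gamma)\ge(1-\eta)\,\bar w(\gamma). \tag{5.7}$$

*Properties (II) and (III) for $w'$.* Fix $u$, and let $z_0$ be its cell of stage $s_i$. By (3.3), $z_0\subseteq[e_\gamma]_{s_i}$ for every $\gamma\in\mathcal F_{i+1}$ containing $u$. For these nodes there are two cases.

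* If $z_0$ is hit, the first term of (5.6) vanishes. The second can be positive only for the children of one output node. So (II) follows from (5.2).
* If $z_0$ is not hit, the second term vanishes and $w'\le2\bar w$. So (II) follows from (5.5).

Next suppose $w'(\gamma)>0$. Either $E_\gamma$ holds, or both ends of $e_\gamma$ lie in one output set. So $e_\gamma$ leaves no set output in round $i$. Moreover, $\gamma$ or its parent had positive $w_i$. By (III) and (3.4), $e_\gamma$ leaves no set output earlier.

*Concentration.* For a stage $t>s_i$, let $\lambda(u,t)$ be the total $w'$ of the nodes of stage at most $t$ that contain $u$. If $z_0$ is hit, then $\lambda(u,t)\le1$ by (5.1).

Let $H$ be the event that $z_0$ is not hit. Let $q$ be the total $w_i$ of the nodes of stage $s_i$ that contain $u$. Then $\Pr(H)\ge1-\varepsilon q$. By (I) and (5.1),
$$\sum_{\gamma:\,u\in X_\gamma}y(\gamma)\le(1-q)+(1-\varepsilon)q=1-\varepsilon q.$$
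Since $E_\gamma\subseteq H$ for these nodes, $\mathbb E[\lambda(u,t)\mid H]\le1$.

Given $H$, the nodes not containing $u$ are still sampled independently, and
$$\lambda(u,t)=\sum_z m(z)\,\mathbf 1[z\text{ is not hit}].$$
Here $z$ ranges over the cells of stage $s_i$, and $m(z)$ is the sum of $y(\gamma)/\Pr(E_\gamma)$ over the nodes counted in $\lambda(u,t)$ with $[e_\gamma]_{s_i}=z_0\cup z$. We have $\sum_zm(z)\le2$, and $m(z)\le2^N\delta$ by (5.5).

Changing the decision for one node $\beta$ changes $\lambda(u,t)$ by at most $d_\beta=\sum_{z\subseteq X_\beta}m(z)\le\rho2^N\delta$. By (I), $\sum_\beta\varepsilon w_i(\beta)d_\beta\le2\varepsilon\le1$. So (5.3) bounds the conditional variance by $\rho2^N\delta$. Chebyshev's inequality gives
$$\Pr\big(\lambda(u,t)>1+\eta\big)\le\frac{\rho\,2^N\delta}{\eta^2}\le\frac{\eta}{2\rho}. \tag{5.8}$$

*Restoring (I).* Say that $\gamma$ *overflows* if $\lambda(u,t_\gamma)>1+\eta$ for some $u\in X_\gamma$. In that case put $w_{i+1}(\gamma)=0$. Otherwise let $w_{i+1}(\gamma)$ be $w'(\gamma)/(1+\eta)$, rounded down to $O(\log\rho)$ significant binary digits with relative error at most $\eta$. This rounding keeps all numbers of polynomial length.

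Properties (II) and (III) are preserved. For (I), fix $u$ and take a node $\gamma$ of largest stage that contains $u$ and has $w_{i+1}(\gamma)>0$. The total at $u$ is at most $\lambda(u,t_\gamma)/(1+\eta)\le1$.

*The expected weight.* The number $\lambda(u,t_\gamma)$ depends only on the cell of $u$ at stage $t_\gamma$, and $X_\gamma$ has at most $\rho$ such cells. By (5.8), $\gamma$ overflows with probability at most $\eta/2$. If the second term of (5.6) is positive, all of $X_\gamma$ lies in hit cells, and there is no overflow. Otherwise $w'(\gamma)\le2\bar w(\gamma)$. Together with (5.7), this gives
$$\mathbb E\,w_{i+1}(\gamma)\ge\frac{(1-2\eta)(1-\eta)}{1+\eta}\,\bar w(\gamma)\ge(1-4\eta)\,\bar w(\gamma).$$

Now remove the conditioning. By induction, $\mathbb E\,w_i(\gamma)\ge(1-4\eta)^{i-1}x(\gamma)\ge x(\gamma)/2$, because $4\eta N=4/\rho$. By (5.4), every nonroot node $\gamma$ is output with probability at least $\varepsilon x(\gamma)/4$.

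The sets output in one round are disjoint, so (III) makes the whole family compatible. By Lemma 5.1, its expected weight is at least
$$\frac{\varepsilon NA}{32\rho^{17}}=\frac{\rho^2A}{32}\ge\rho A.\qquad\square$$

## 6. The pricing algorithm

The family $\mathcal O$ is used only in the analysis. The algorithm tries every window and every starting stage.

*Step 1:* Choose the levels by (G) or (D). Compute the cells, the measure $\mu$ and the family of Lemma 2.2. If $\rho<32$, go to Step 4.

*Step 2:* For each of the at most $L(\rho+1)$ windows, list the chains and solve (LP).

*Step 3:* For each solution and each stage $s$, run the roundings of Lemmas 4.1 and 5.3.

*Step 4:* Convert every family obtained into a pricing by Lemma 2.1, and return the pricing with the largest revenue.

**Theorem 6.1.** *Consider the Stackelberg minimum spanning tree problem with one customer.*

(a) *With levels (G), the algorithm runs in polynomial time, and its expected revenue is within a factor $O(g(\log\min\{b,W\}))$ of OPT. In particular, the problem has a randomized polynomial-time $O(\log n\,\log\log\log n/\log\log n)$-approximation.*

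(b) *With levels (D), the running time is polynomial in the input length and $b^{(\log k)^{O(1)}}$, and the expected revenue is within a factor $O(g(k))$ of OPT.*

**Proof.** Every step is polynomial in the input length and the number of chains, so Lemma 3.1 gives the running times. By Lemmas 2.1 and 2.2, the expected revenue is always at least $A/8$. We distinguish three cases.

If $\rho<32$, then $L$ is bounded by an absolute constant, and $\mathrm{OPT}\le3LA$ gives a constant ratio.

If $\rho\ge32$ and $\mathrm{weight}(\mathcal O)<4LA/\rho$, then Lemma 2.3 gives $\mathrm{OPT}\le9LA/\rho$. The ratio is at most $72L/\rho$.

Otherwise (3.1) holds. For the window of Lemma 3.2, either Lemma 4.1 or Lemma 5.3 supplies a compatible family of expected weight at least $\rho A$. The expected revenue is then at least $\rho A/2$, and the ratio is at most $6L/\rho$.

Since $\rho=\Theta(\log L/\log\log L)$, the ratio is $O(g(L))$ in every case. Finally, keeping one blue edge from each parallel class does not change OPT and gives $b\le n^2$. $\square$
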